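# Worst-case evaluation complexity of a deterministic derivative-free method that only compares function values

Claude

*Autonomous unpublished manuscript*

**Abstract** A deterministic method is proposed for the unconstrained minimization of a function of $n$ variables with $L$-Lipschitz continuous gradient. The method only asks which of two points has the smaller function value, and it requires no constant of the problem. Comparisons are assumed to be exact. If the function is bounded below, an $\epsilon$-approximate stationary point is generated within $\mathcal O(n\epsilon^{-2})$ comparisons. If it is convex with a compact sublevel set, the bound is $n\epsilon^{-1/2}2^{\mathcal O(\log^*(1/\epsilon))}$, where $\log^*$ is the iterated logarithm. If it is $\mu$-strongly convex, the bound is $n\sqrt\kappa\,2^{\mathcal O(1+\log^*\kappa)}\log(1/\epsilon)$ with $\kappa=L/\mu$, plus a term independent of $\epsilon$. Thus one bit per query suffices to retain Grapiglia's nonconvex bound for finite differences and to accelerate both of his convex bounds. Up to the $\log^*$ factors, these are the orders attained by accelerated finite-difference methods with exact function values.

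**Keywords** Derivative-free optimization · Comparison oracle · Acceleration · Worst-case complexity

## 1 Introduction

In some applications of Derivative-Free Optimization (DFO), such as tuning by human preference, two candidates can be ranked but the objective cannot be measured. In others, it is observed only through an unknown increasing transformation. Finite differences of the objective are then unavailable, and a method must work with comparisons.

For $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz continuous gradient, Grapiglia [6, Theorem 4] analyzed a deterministic finite-difference method that does not know $L$. It generates a point with $\|\nabla f(x)\|\le\epsilon$ within $\mathcal O(n\epsilon^{-2})$, $\mathcal O(n\epsilon^{-1})$ and $\mathcal O(n\log(1/\epsilon))$ evaluations in the nonconvex, convex and strongly convex cases. The last bound grows at least linearly with the condition number $\kappa$.

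With exact function values, little room is left in these orders. Let $\Delta$ bound the initial residual and $D$ the distance to a solution. Peng, Tang and Jia [14] showed that deterministic methods need $nL\Delta/(500\epsilon^2)$ values in the nonconvex case when $1\le L\Delta\epsilon^{-2}\le n/\log(en)$. In the convex cases, accurate finite differences can be inserted in optimal gradient methods [7, 8], which gives $\mathcal O(n\sqrt{LD/\epsilon})$ and $\mathcal O(n\sqrt\kappa\log(1/\epsilon))$. For the residual $f-f^*$, the accelerated order is optimal at moderate accuracy with bounded queries [17], while cutting planes are faster at high accuracy [13].

Less is known when only comparisons are available.

- Among deterministic methods, Zhang and Li [18] obtained $\tilde{\mathcal O}(n\epsilon^{-2})$ comparisons for nonconvex problems. For a residual $\delta$ in convex problems they obtained $\tilde{\mathcal O}(n/\delta)$ and $\tilde{\mathcal O}(n^2)$. Here $\tilde{\mathcal O}$ hides logarithmic factors.
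- Randomized methods attain $\mathcal O(n\epsilon^{-2})$ for nonconvex problems [2]. For the residual in convex or strongly convex problems, both non-accelerated [15] and accelerated [9, 19] randomized bounds have been reported.

An accelerated bound for the residual gives only $\epsilon^{-1}$ for the gradient norm, or $\epsilon^{-2/3}$ after additional descent steps [12]. The usual way to reach $\epsilon^{-1/2}$ is to add a quadratic term to $f$. This is not possible here, because comparisons of $f$ do not provide comparisons of the regularized function.

This manuscript presents one deterministic comparison-based method whose inputs are a starting point and an arbitrary length $r_0>0$. Let $D_0$ be the radius of the initial sublevel set, as in [6], and let $\chi(s)=C^{1+\log^*s}$ for an absolute constant $C$. The leading terms of the bounds are as follows.

| Class | [6]: function values | Theorem 4: comparisons |
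|---|---|---|
| bounded below | $n\epsilon^{-2}$ | $n\epsilon^{-2}$ |
| convex, compact sublevel set | $nLD_0/\epsilon$ at best | $n\sqrt{LD_0/\epsilon}\;\chi(LD_0/\epsilon)$ |
| strongly convex | $n\kappa\log(1/\epsilon)$ at best | $n\sqrt\kappa\,\chi(\kappa)\log(1/\epsilon)$ |

The dependence on $r_0$ is explicit in Theorem 4. The first bound is $\mathcal O(n(1+L\Delta\epsilon^{-2}))$, the order of the lower bound in [14], whenever $r_0$ is within a factor $2^n$ of $\sqrt{\Delta/L}$. The factor $\chi$ grows more slowly than any fixed iterate of the logarithm.

To the author's knowledge, no earlier comparison-based method, deterministic or randomized, has a bound for the gradient norm that is linear in $n$ and has exponent $1/2$ in $1/\epsilon$. The other two bounds appear to be new for deterministic comparison-based methods. Two limitations should be noted. The factor $\chi$ is not shown to be necessary, and the $\tilde{\mathcal O}(n^2)$ method of [18] remains preferable when $LD_0/\epsilon$ (respectively $\kappa$) is much larger than $n^2$.

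Several ingredients have antecedents. Estimating a direction by merging two-dimensional searches is the dimension coupling of Chen, Hassani and Karbasi [5]. Here its accuracy varies with the round, which removes the factor $\log n$ in [18]; a randomized estimator with the resulting cost is given in [16]. The acceleration follows the pattern of inexact proximal and ball-oracle schemes [3, 4, 10], with normalized steps as in [11]. The use of a sequence of scales to reduce the gradient is inspired by recursive regularization [1, 8].

The new elements are two. Shrinking balls replace regularization (Lemmas 4 and 5). Moreover, the accelerated procedure has the same guarantee as the elementary step from which it is built, with a better parameter. It can therefore be nested inside itself, so that accurate directions are rarely needed (Lemma 6).

### 1.1 Contents

Section 2 states the problem and constructs the auxiliary procedures. Section 3 describes the method and proves the complexity bounds. Section 4 concludes.

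### 1.2 Notation

The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $B(x,R)$ is a closed ball. If $\nabla f(x)\ne0$, then $\nu(x)=\nabla f(x)/\|\nabla f(x)\|$. For $s\ge0$, $\log^*s$ is the number of applications of $\log_2$ needed to bring $s$ to a value at most one. From now on, $\mathcal O(\cdot)$ hides only absolute constants.

## 2 Problem formulation and auxiliary results

Consider the problem $\min_{x\in\mathbb R^n}f(x)$. The assumptions are labeled as in [6], whose assumption A3 on model matrices has no counterpart here.

**A1** There is $L>0$ such that $\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|$ for all $x,y$.

**A2** The function $f$ is bounded below by a number $f_{low}$.

A *comparison* of $y$ with $x$ reveals only whether $f(y)<f(x)$. It costs at most two function evaluations. Comparisons and arithmetic are exact. Recall that A1 implies

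$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\|y-x\|^2.\tag{1}$$

The first lemma provides a substitute for finite differences.

**Lemma 1** *There is a deterministic procedure $\mathrm{DIR}(x,\alpha,\eta)$, defined for $\alpha\in(0,1/2]$ and $\eta>0$, that makes $\mathcal O(n\log(1/\alpha))$ comparisons and returns a unit vector $d$. If A1 holds and $\|\nabla f(x)\|\ge L\eta$, then $\|d-\nu(x)\|\le\alpha$.*

**Proof** Let $g=\nabla f(x)$, $h=\alpha\eta/(2\sqrt n)$ and $\zeta=Lh/2$. To *test* a unit vector $u$ is to compare $x+hu$ with $x$. By (1), $\langle g,u\rangle\le\zeta$ if $f(x+hu)<f(x)$, and $\langle g,u\rangle\ge-\zeta$ otherwise.

Two orthonormal vectors $a,b$ are *merged* with $m$ bisections as follows. Test $a$ and, if necessary, change its sign so that $\langle g,a\rangle\ge-\zeta$. Put $u(s)=a\cos s+b\sin s$. The interval $[s_-,s_+]=[0,\pi]$ satisfies

$$\langle g,u(s_-)\rangle\ge-\zeta,\qquad\langle g,u(s_+)\rangle\le\zeta,$$

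and a test at the midpoint selects a half with the same property. After $m$ bisections,

$$|\langle g,u(s_-)\rangle|\le\zeta+\pi2^{-m}\|\Pi g\|,\tag{2}$$

where $\Pi$ is the orthogonal projection onto the span of $a,b$. Discard $u(s_-)$ and replace the pair by $u(s_-+\pi/2)$.

Start from the canonical basis. In round $j=1,2,\dots$, pair the remaining vectors, leaving at most one unpaired, and merge each pair with $m_j=j+\lceil\log_2(4\pi/\alpha)\rceil$ bisections. When a single vector $d$ remains, test it and choose its sign so that $\langle g,d\rangle\ge-\zeta$. Round $j$ has at most $n2^{1-j}$ pairs. Hence the number of comparisons is at most $1+\sum_jn2^{1-j}(m_j+1)=\mathcal O(n\log(1/\alpha))$.

The discarded vectors and $d$ form an orthonormal basis, and the planes used in one round are mutually orthogonal. If $\|g\|\ge L\eta$, then $\sqrt n\,\zeta\le\alpha\|g\|/4$. By (2) and Minkowski's inequality,

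$$\|g-\langle g,d\rangle d\|\le\sqrt n\,\zeta+\frac\alpha4\Big(\sum_{j\ge1}4^{-j}\Big)^{1/2}\|g\|\le\frac\alpha2\|g\|.$$

In particular $|\langle g,d\rangle|>\|g\|/2>\zeta$, so $\langle g,d\rangle>0$. The angle between $d$ and $g$ is thus acute, with sine at most $\alpha/2$. This gives $\|d-\nu(x)\|\le\sqrt2\,\alpha/2\le\alpha$. □

The convex analysis is organized around the following notion.

**Definition 1** Let $\gamma>0$. A *$\gamma$-step* is a deterministic comparison-based procedure that maps $x\in\mathbb R^n$ and $r>0$ to a point $y$, with the following guarantee. If $f$ is convex and satisfies A1, then $\|y-x\|\le r$, $f(y)\le f(x)$, and at least one of these inequalities holds:

$$\|\nabla f(y)\|\le\frac{Lr}{\gamma},\tag{3}$$

$$\langle\nabla f(y),x-y\rangle\ge\frac r{16}\|\nabla f(y)\|.\tag{4}$$

The procedure is not given $L$. The aim of this section is to build $\gamma$-steps that cost about $n\sqrt\gamma$ comparisons. The starting point is a normalized gradient step.

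**Lemma 2** *There is a $(1/8)$-step that makes $\mathcal O(n)$ comparisons.*

**Proof** Let $d=\mathrm{DIR}(x,1/2,r)$ and $y'=x-rd$. Return $y'$ if $f(y')<f(x)$, and $x$ otherwise. Put $G=\|\nabla f(x)\|$. If $G\le7Lr$, then (3) holds by A1. If $G>7Lr$, Lemma 1 gives $\langle\nu(x),d\rangle\ge7/8$, and so

$$\langle\nabla f(y'),d\rangle\ge\tfrac78G-Lr>\tfrac12G,\qquad\|\nabla f(y')\|\le2G.$$

Thus $y'$ satisfies (4). By convexity $f(y')<f(x)$, so $y'$ is returned. □

The next procedure uses a $\gamma$-step $S$ to minimize $f$ approximately over a ball. Accelerated methods normally weight each direction by the norm of the gradient, which is unknown here. The geometric weight in Step 1.2 takes its place.

**Procedure** $\mathrm{BALL}(x,R,\theta,t)$, for $R,t>0$ and $\theta\in(0,1]$.

**Step 0.** Set $z:=x$ and $\tau:=1$.

**Step 1.** Set $r=\theta R\tau^{3/2}$, $\rho=\theta R\sqrt\tau/40$ and $v:=x$. Perform $\lceil2R^2/\rho^2\rceil$ iterations of Steps 1.1–1.3.

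**Step 1.1.** Compute $p=(1-\tau)z+\tau v$, $y=S(p,r)$ and $d=\mathrm{DIR}(y,\rho/(3R),\theta t/3)$.

**Step 1.2.** With $M=\max\{\rho,\langle d,y-v\rangle\}$, replace $v$ by the projection of $v-(\rho^2/M)d$ onto $B(x,R)$.

**Step 1.3.** If $f(y)<f(z)$, set $z:=y$.

**Step 2.** If $8\theta R\tau^2\le\gamma t$, return $z$. Otherwise set $\tau:=\tau/2$ and go to Step 1.

**Lemma 3** *Suppose that $f$ is convex and A1 holds. The output of* BALL *satisfies*

$$\|z-x\|\le(1+\theta)R,\qquad f(z)\le f(x),\qquad f(z)\le\min_{B(x,R)}f+\theta LtR.$$

**Proof** If $\|z-x\|\le(1+\theta)R$ at the start of an iteration, then

$$\|y-x\|\le(1-\tau)(1+\theta)R+\tau R+\tau\theta R=(1+\theta)R.$$

The first inequality follows by induction, and the second follows from Step 1.3.

Let $u$ minimize $f$ on $B(x,R)$ and put $\delta(\cdot)=f(\cdot)-f(u)$. If some trial point has $\delta(y)\le\theta LtR$, then Step 1.3 gives the third inequality. Assume that this never happens.

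Fix an iteration, let $z,v$ be the points at its start, and let $g=\nabla f(y)$. The distances between $u,v,y$ are at most $3R$. By convexity,

$$3R\|g\|\ge\langle g,y-u\rangle\ge\delta(y)>\theta LtR.$$

Hence Lemma 1 applies, and $\|d-\nu(y)\|\le\rho/(3R)$. Put $q=\langle d,v-u\rangle$ and $\beta=\langle d,v-y\rangle$, so that $M=\max\{\rho,-\beta\}$. Then

$$q-\beta=\langle d,y-u\rangle\ge-\rho,\tag{5}$$

and therefore $q\ge-2M$. Call the iteration *good* if $q<M$.

*Many iterations are good.* Since the projection is nonexpansive and $M\ge\rho$, the updated point $v^+$ satisfies

$$\|v^+-u\|^2\le\|v-u\|^2+\rho^2(1-2q/M).$$

So $\|v-u\|^2$ increases by at most $5\rho^2$ in a good iteration and decreases by at least $\rho^2$ in any other. Suppose that an execution of Step 1 has $N$ iterations, of which $N_g$ are good. Then $N-N_g\le R^2/\rho^2+5N_g$, whence

$$N_g\ge\frac{R^2}{6\rho^2}\ge\frac{200}\tau.\tag{6}$$

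*Good iterations reduce the residual.* In a good iteration, $q+\beta\le3\rho$. Indeed, if $M=-\beta$ then $q+\beta<0$, and if $M=\rho$ then $q<\rho$ and, by (5), $\beta<2\rho$. Replacing $d$ by $\nu(y)$ in $q+\beta$ gives

$$\langle g,2(v-y)+(y-u)\rangle\le5\rho\|g\|.$$

Consequently $\langle g,v-y\rangle\le\frac52\rho\|g\|-\frac12\delta(y)$. Note that $(1-\tau)(z-y)=(p-y)-\tau(v-y)$ and $\frac52\tau\rho=r/16$. By convexity,

$$(1-\tau)(\delta(z)-\delta(y))\ge\langle g,p-y\rangle-\frac r{16}\|g\|+\frac\tau2\delta(y)\ge-\frac{2Lr^2}\gamma+\frac\tau2\delta(y).$$

The last inequality holds under either alternative of Definition 1, because $\|p-y\|\le r$. With $E_\tau=4Lr^2/(\gamma\tau)=4L\theta^2R^2\tau^2/\gamma$, this reads

$$\delta(y)-E_\tau\le\frac{1-\tau}{1-\tau/2}\,(\delta(z)-E_\tau).\tag{7}$$

The factor in (7) is zero for $\tau=1$ and always lies in $[0,1-\tau/2]$. No iteration increases $\delta(z)$.

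It follows that $\delta(z)\le2E_\tau$ after each execution of Step 1. For $\tau=1$, one good iteration suffices. For $\tau<1$, the execution starts with $\delta(z)\le2E_{2\tau}=8E_\tau$. By (6) and (7), it ends with $\delta(z)\le E_\tau+7e^{-100}E_\tau$. Finally, the test in Step 2 is equivalent to $2E_\tau\le\theta LtR$. □

Small residuals are converted into information about gradients by applying BALL on shrinking balls.

**Procedure** $\mathrm{ZOOM}(x,R,t,\lambda)$, for $0<t\le R$ and $\lambda\in\{1/2,1\}$.

**Step 0.** Set $c_0=x$, $J=\lceil\log_2(100R/t)\rceil$, $R_j=2^{-j}R$ and $\theta_j=10^{-4}(j+1)^{-4}$.

**Step 1.** For $j=0,\dots,J-1$, compute $z_j=\mathrm{BALL}(c_j,R_j,\theta_j,t)$ and $c_{j+1}=c_j+\lambda(z_j-c_j)$.

**Step 2.** Return $c_J$.

Note that $R_J\le t/100\le R/100$. With $\lambda=1$, the procedure finds a small gradient whenever the initial ball contains one.

**Lemma 4** *Suppose that $f$ is convex and A1 holds, and let $y=\mathrm{ZOOM}(x,R,t,1)$. Then $\|y-x\|\le3R$, $f(y)\le f(x)$, and*

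$$\|\nabla f(y)\|\le7G+Lt,\qquad\text{where }G=\min_{w\in B(x,R)}\|\nabla f(w)\|.$$

**Proof** The first two claims follow from Lemma 3. Put $f_j=\min_{B(c_j,R_j)}f$ and $s_j=(f(c_j)-f_j)/R_j\ge0$. Convexity along rays from $c_j$ shows that, for every $\ell\ge0$,

$$f\ge f_j-s_j\ell\quad\text{on }B(c_j,R_j+\ell).$$

By Lemma 3, this ball contains $B(c_{j+1},R_{j+1})$ when $\ell=\theta_jR_j+R_{j+1}$, and $f(c_{j+1})\le f_j+\theta_jLtR_j$. Thus $s_{j+1}\le(1+2\theta_j)s_j+2\theta_jLt$, that is,

$$s_{j+1}+Lt\le(1+2\theta_j)(s_j+Lt).\tag{8}$$

To bound $s_1$, take $w\in B(x,R)$ with $\|\nabla f(w)\|=G$. Then $f(c_1)\le f(w)+\theta_0LtR$. Since $B(c_1,R_1)\subset B(w,3R)$, convexity gives $f_1\ge f(w)-3RG$. Hence $s_1\le6G+2\theta_0Lt$. Using (8) for $j\ge1$,

$$s_J+Lt\le(6G+Lt)\prod_{j\ge0}(1+2\theta_j)\le1.01\,(6G+Lt).$$

Finally, (1) gives $\|\nabla f(c_J)\|\le s_J+LR_J/2\le s_J+Lt/200$, and the claim follows. □

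With $\lambda=1/2$ and no small gradient nearby, consecutive balls are almost internally tangent. The direction of the gradient at their minimizers is then nearly the same at all scales.

**Lemma 5** *Suppose that $f$ is convex and A1 holds, and let $y=\mathrm{ZOOM}(x,R,t,1/2)$. Then $\|y-x\|\le2R$ and $f(y)\le f(x)$. If moreover $\|\nabla f\|\ge Lt$ on $B(x,2R)$, then*

$$\langle\nu(y),x-y\rangle\ge\tfrac34R.$$

**Proof** Lemma 3 gives $\|c_j-x\|\le(1+\theta_0)(R-R_j)$, so $B(c_j,R_j)\subset B(x,2R)$ for all $j\le J$. Together with convexity, it also gives $f(c_{j+1})\le f(c_j)$.

Assume that $\|\nabla f\|\ge Lt$ on $B(x,2R)$, and let $u_j$ minimize $f$ on $B(c_j,R_j)$. Since $\nabla f(u_j)\neq0$, the optimality condition is $u_j=c_j+R_ja_j$ with $a_j=-\nu(u_j)$. For $j<J$ put $b_j=(z_j-u_j)/R_j$. By Lemma 3 and convexity,

$$\|a_j+b_j\|\le1+\theta_j,\qquad-\|\nabla f(u_j)\|R_j\langle a_j,b_j\rangle\le f(z_j)-f(u_j)\le\theta_jLtR_j.$$

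Therefore

$$|\langle a_j,b_j\rangle|\le\theta_j,\qquad\|b_j\|^2=\|a_j+b_j\|^2-1-2\langle a_j,b_j\rangle\le5\theta_j.\tag{9}$$

Put $q_j=a_{j+1}-a_j$. Since $c_{j+1}=c_j+R_{j+1}(a_j+b_j)$,

$$u_{j+1}-u_j=R_{j+1}(b_j+q_j),\qquad\langle a_{j+1},q_j\rangle=-\langle a_j,q_j\rangle=\tfrac12\|q_j\|^2.$$

*Case I: $f(u_{j+1})\le f(u_j)$.* Convexity at $u_j$ gives $\langle a_j,b_j+q_j\rangle\ge0$. By (9), $\frac12\|q_j\|^2\le\theta_j$.

*Case II: $f(u_{j+1})>f(u_j)$.* Convexity at $u_{j+1}$ gives $\langle a_{j+1},b_j+q_j\rangle\le0$. By (9),

$$\tfrac12\|q_j\|^2\le-\langle a_j+q_j,b_j\rangle\le\theta_j+\sqrt{5\theta_j}\,\|q_j\|.$$

In both cases $\|q_j\|\le5\sqrt{\theta_j}$. Hence, for all $j<J$,

$$\|a_j+b_j-a_J\|\le\sqrt{5\theta_0}+5\sum_{i\ge0}\sqrt{\theta_i}\le0.11.$$

As $y-x=\sum_{j<J}R_{j+1}(a_j+b_j)$, it follows that $\langle a_J,y-x\rangle\ge0.89(R-R_J)\ge0.88R$.

Finally, $\|\nabla f(y)-\nabla f(u_J)\|\le LR_J\le\|\nabla f(u_J)\|/100$, so $\|\nu(y)+a_J\|\le0.02$. Thus $\langle\nu(y),x-y\rangle\ge0.88R-0.04R\ge3R/4$. □

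Lemmas 4 and 5 yield the two alternatives of Definition 1, which permits a recursion.

**Procedure** $\mathrm{STEP}_\Gamma(x,r)$, for $\Gamma\ge1$.

**Step 0.** Set $R=r/8$ and $t=R/\Gamma$. If $\Gamma\le256$, let $\gamma=1/8$ and let $S$ be the procedure of Lemma 2. Otherwise let $\gamma=(\log_2\Gamma)^2$ and $S=\mathrm{STEP}_\gamma$. The calls of BALL made by ZOOM below use this $S$ and $\gamma$.

**Step 1.** Compute $y=\mathrm{ZOOM}(x,R,t,1/2)$ and $d=\mathrm{DIR}(y,1/16,t)$.

**Step 2.** If $\langle d,x-y\rangle\ge5R/8$, return $y$. Otherwise return $\mathrm{ZOOM}(x,2R,t,1)$.

**Lemma 6** *For every $\Gamma\ge1$, $\mathrm{STEP}_\Gamma$ is a $\Gamma$-step. There is an absolute constant $C\ge2$ such that, on any function, it makes at most $n\sqrt\Gamma\,\chi(\Gamma)$ comparisons, where*

$$\chi(s)=C^{1+\log^*s}.\tag{10}$$

**Proof** Two applications of $\Gamma\mapsto(\log_2\Gamma)^2$ send $\Gamma>256$ to $(2\log_2\log_2\Gamma)^2\le\max\{256,\log_2\Gamma\}$. The recursion therefore reaches the range $\Gamma\le256$ after at most $2\log^*\Gamma$ levels.

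*Correctness.* Let $f$ be convex and satisfy A1. By Lemma 2 and induction on the number of levels, $S$ is a $\gamma$-step. By Lemmas 4 and 5, the output lies in $B(x,6R)\subset B(x,r)$ and its value is at most $f(x)$. If the point $y$ of Step 1 satisfies $\|\nabla f(y)\|\ge Lt$, then Lemma 1 gives

$$|\langle d-\nu(y),x-y\rangle|\le R/8.\tag{11}$$

Suppose that the test in Step 2 succeeds. If $\|\nabla f(y)\|<Lt$, then (3) holds with $\Gamma$ in place of $\gamma$. Otherwise (11) gives $\langle\nu(y),x-y\rangle\ge R/2=r/16$, which is (4).

Suppose that the test fails. By Lemma 5 and (11), some point of $B(x,2R)$ has gradient norm less than $Lt$. By Lemma 4, the gradient norm at the output is then at most $8Lt=Lr/\Gamma$.

*Cost.* Let $c(\Gamma)$ be the maximal number of comparisons of $\mathrm{STEP}_\Gamma$, and $c(\gamma)$ that of $S$. In both calls of ZOOM, $J=\mathcal O(\log2\Gamma)$ and the $j$th radius is at most $2^{1-j}\Gamma t$. By Step 2 of BALL, the last value of $\tau$ in the $j$th call satisfies

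$$1/\tau\le1+8\cdot2^{-j/2}\sqrt{\Gamma/\gamma}.$$

That call has $\mathcal O(\theta_j^{-2}/\tau)=\mathcal O((j+1)^8/\tau)$ iterations. Each of them uses $S$ once, makes one further comparison, and calls DIR with accuracy $\alpha\ge\theta_j\sqrt\tau/120$. Since $\gamma\ge1/8$, one has $\log(1/\alpha)=\mathcal O(\log2\Gamma)$. Summing over $j$,

$$c(\Gamma)=\mathcal O\Big(\big(\sqrt{\Gamma/\gamma}+\log^9(2\Gamma)\big)\big(c(\gamma)+n\log2\Gamma\big)\Big).$$

For $\Gamma\le256$ this is $\mathcal O(n)$. For $\Gamma>256$, the choice of $\gamma$ gives $\log^9(2\Gamma)=\mathcal O(\sqrt{\Gamma/\gamma})$ and $\log2\Gamma=\mathcal O(\sqrt\gamma)$. Hence, for an absolute constant $C_1$,

$$\frac{c(\Gamma)}{n\sqrt\Gamma}+1\le C_1\Big(\frac{c(\gamma)}{n\sqrt\gamma}+1\Big).$$

Iterating this inequality over at most $2\log^*\Gamma$ levels completes the proof. □

## 3 Comparison-based derivative-free method

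The method generates two sequences. The sequence $\{w_k\}$ consists of normalized descent steps and covers nonconvex problems. The sequence $\{x_k\}$ covers convex problems. At each of its iterations, the radius and the parameter $\Gamma$ are doubled together until the step is short relative to the radius. Such a step certifies the bound (3), although no gradient norm is ever observed.

**Algorithm 1.** Comparison-Based Derivative-Free Method

**Step 0.** Given $x_0\in\mathbb R^n$ and $r_0>0$, set $w_0=x_0$ and $t_k=2^{-k}r_0$. Run Steps 1 and 2 concurrently, letting them make one comparison each in turn.

**Step 1.** For $k=0,1,\dots$, perform Steps 1.1 and 1.2.

**Step 1.1.** Set $\ell_k=r_0/\sqrt{k+1}$ and $d_k=\mathrm{DIR}(w_k,1/2,2^{-n}\ell_k)$.

**Step 1.2.** Let $w_{k+1}$ be a point of least value among $w_k$ and the points $w_k-2^j\ell_kd_k$, $j=-n,\dots,n$.

**Step 2.** For $k=0,1,\dots$, set $i:=0$ and perform Steps 2.1 and 2.2.

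**Step 2.1.** Compute $y_{k,i}=\mathrm{STEP}_{2^i}(x_k,2^it_{k+1})$.

**Step 2.2.** If

$$\|y_{k,i}-x_k\|<2^it_{k+1}/16,\tag{12}$$

set $i_k=i$ and $x_{k+1}=y_{k,i}$. Otherwise set $i:=i+1$ and go to Step 2.1.

**Remark 1** Each call of DIR or STEP terminates on every function. Thus the algorithm is well defined without convexity, even if (12) is never satisfied.

The first theorem concerns possibly nonconvex functions. Decreasing $f_{low}$ if necessary, assume that $\Delta=f(x_0)-f_{low}$ is positive, and define

$$\bar r=\sqrt{\Delta/L},\qquad\omega=\max\{2,\;2^{-n}r_0/\bar r,\;2^{-n}\bar r/r_0\}.\tag{13}$$

The number $\omega$ does not depend on $\epsilon$. It equals 2 whenever $2^{-n}\le r_0/\bar r\le2^n$.

**Theorem 1** *Suppose that A1 and A2 hold. Given $\epsilon>0$, there is an index*

$$k\le1+30\,\omega^2L\Delta\epsilon^{-2}$$

*with $\|\nabla f(w_k)\|\le\epsilon$. Each iteration of Step 1 makes $\mathcal O(n)$ comparisons.*

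**Proof** The cost per iteration follows from Lemma 1. By (13), there is $r=2^jr_0$ with $|j|\le n$ and $\bar r/\omega\le r\le\omega\bar r$. Let $N=\lceil15\omega^2L\Delta\epsilon^{-2}\rceil$, so that

$$N\ge(Lr/\epsilon)^2\qquad\text{and}\qquad N\ge15\Delta^2/(r\epsilon)^2.$$

Assume that $\|\nabla f(w_k)\|>\epsilon$ for all $k\le2N-1$. For $N\le k\le2N-1$, the stepsize $s=2^j\ell_k$ satisfies $r/\sqrt{2N}\le s\le\epsilon/L$. In particular $\|\nabla f(w_k)\|\ge L2^{-n}\ell_k$, so Lemma 1 gives $\langle\nu(w_k),d_k\rangle\ge7/8$. By (1),

$$f(w_k)-f(w_{k+1})\ge\frac78s\epsilon-\frac L2s^2\ge\frac{3\epsilon r}{8\sqrt{2N}}.$$

The values $f(w_k)$ are nonincreasing. Summing over these $N$ indices gives

$$\Delta\ge\tfrac38\epsilon r\sqrt{N/2}\ge\tfrac38\sqrt{7.5}\,\Delta>\Delta,$$

a contradiction. □

For the convex case, the assumption is the following.

**A4** The function $f$ is convex and the set $\mathcal L=\{x:f(x)\le f(x_0)\}$ is compact.

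Let $x^*$ be a minimizer and $D_0=\max_{x\in\mathcal L}\|x-x^*\|$. For $0<\epsilon<Lr_0$, put

$$k_\epsilon=\lceil\log_2(Lr_0/\epsilon)\rceil,\qquad Q=LD_0/\epsilon.\tag{14}$$

The proofs below use that $\chi$ is nondecreasing and that $\chi(128s)=\mathcal O(\chi(s))$.

**Theorem 2** *Suppose that A1 and A4 hold. Then every $x_k$ is defined, belongs to $\mathcal L$, and*

$$\|\nabla f(x_k)\|\le2^{-k}Lr_0\qquad\text{for all }k\ge1.\tag{15}$$

*In particular, for $0<\epsilon<Lr_0$, one has $\|\nabla f(x_k)\|\le\epsilon$ for all $k\ge k_\epsilon$. The number of comparisons made by Step 2 to compute $x_{k_\epsilon}$ is*

$$\mathcal O\big(n\sqrt Q\,\chi(Q)+nk_\epsilon\big).$$

**Proof** Let $x_k\in\mathcal L$. By Lemma 6, $f(y_{k,i})\le f(x_k)$, so $y_{k,i}\in\mathcal L$ and $\|y_{k,i}-x_k\|\le2D_0$. Thus (12) can fail only if $2^i\le32D_0/t_{k+1}$. Hence $x_{k+1}$ is defined, lies in $\mathcal L$, and

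$$2^{i_k}\le\max\{1,64D_0/t_{k+1}\}.\tag{16}$$

By (12) and the Cauchy–Schwarz inequality, the accepted point can satisfy (4) only if its gradient vanishes. It therefore satisfies (3), which here reads $\|\nabla f(x_{k+1})\|\le Lt_{k+1}$. This proves (15).

By Lemma 6, the number of comparisons at iteration $k$ is at most

$$\sum_{i=0}^{i_k}n2^{i/2}\chi(2^i)\le4n\,2^{i_k/2}\chi(2^{i_k}).\tag{17}$$

For $k<k_\epsilon$ one has $t_{k+1}\ge t_{k_\epsilon}>\epsilon/(2L)$. By (16), the right-hand side of (17) is then $\mathcal O\big(n+n\sqrt{D_0/t_{k+1}}\,\chi(Q)\big)$. Summing this geometric progression over $k<k_\epsilon$ gives the result. □

**Remark 2** By convexity and (15), $f(x_k)-f(x^*)\le2^{-k}Lr_0D_0$ for $k\ge1$. Theorem 2 thus also gives an accelerated bound for a residual $\delta$, with $Q=LD_0^2/\delta$.

**Remark 3** Compactness is unnecessary if $L$ and a positive bound $D\ge\|x_0-x^*\|$ are known. Let $f$ be convex, let $\Gamma=\max\{1,17LD/\epsilon\}$ and $y=\mathrm{STEP}_\Gamma(x_0,17D)$. Convexity gives $\langle\nabla f(y),x_0-y\rangle\le D\|\nabla f(y)\|$, so (4) forces $\nabla f(y)=0$. Hence $\|\nabla f(y)\|\le\epsilon$ after at most $n\sqrt\Gamma\,\chi(\Gamma)$ comparisons.

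Consider now the stronger assumption:

**A5** The function $f$ is $\mu$-strongly convex for some $\mu>0$.

It implies A4. Put $\kappa=L/\mu\ge1$ and $Q_0=D_0/r_0$.

**Theorem 3** *Suppose that A1 and A5 hold, and let $0<\epsilon<Lr_0$. Then $\|\nabla f(x_k)\|\le\epsilon$ for all $k\ge k_\epsilon$. The number of comparisons made by Step 2 to compute $x_{k_\epsilon}$ is*

$$\mathcal O\big(n\sqrt\kappa\,\chi(\kappa)\,k_\epsilon+n\sqrt{Q_0}\,\chi(Q_0)\big).$$

**Proof** The first claim is contained in Theorem 2. By (16) and (17), iteration $k=0$ makes $\mathcal O(n+n\sqrt{Q_0}\,\chi(Q_0))$ comparisons. For $k\ge1$, strong convexity gives

$$0\ge f(y_{k,i})-f(x_k)\ge-\|\nabla f(x_k)\|\,\|y_{k,i}-x_k\|+\frac\mu2\|y_{k,i}-x_k\|^2.$$

With (15), this yields $\|y_{k,i}-x_k\|\le2Lt_k/\mu=4\kappa t_{k+1}$. Thus (12) can fail only if $2^i\le64\kappa$, and so $2^{i_k}\le128\kappa$. By (17), iteration $k$ makes $\mathcal O(n\sqrt\kappa\,\chi(\kappa))$ comparisons. □

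The main result collects the three cases.

**Theorem 4** *Suppose that A1 holds, and let $0<\epsilon<Lr_0$. Let $FC(\epsilon)$ be the number of comparisons that Algorithm 1 makes until it generates an iterate ($w_k$ or $x_k$) with gradient norm at most $\epsilon$. With $\chi$, $\omega$, $k_\epsilon$ and $Q$ given by (10), (13) and (14),*

$$FC(\epsilon)=\begin{cases}\mathcal O\big(n\,\omega^2L\Delta\epsilon^{-2}+n\big),&\text{under A2},\\[3pt]\mathcal O\big(n\sqrt Q\,\chi(Q)+nk_\epsilon\big),&\text{under A4},\\[3pt]\mathcal O\big(n\sqrt\kappa\,\chi(\kappa)\,k_\epsilon+n\sqrt{Q_0}\,\chi(Q_0)\big),&\text{under A5}.\end{cases}$$

*The number of function evaluations is at most $2FC(\epsilon)$. The same conclusions hold if only $\varphi\circ f$ can be evaluated, where $\varphi$ is an unknown strictly increasing function.*

**Proof** Steps 1 and 2 alternate their comparisons. When one of them has made $N$ comparisons, the algorithm has made at most $2N+1$. The bounds now follow from Theorems 1, 2 and 3. Replacing $f$ by $\varphi\circ f$ changes the outcome of no comparison, and hence changes no iterate. □

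## 4 Conclusion

For functions with Lipschitz continuous gradient, the linear dependence on the dimension obtained in [6] requires neither numerical function values nor randomization. Exact comparisons suffice to keep the $\mathcal O(n\epsilon^{-2})$ bound for nonconvex problems. They also suffice to replace $\epsilon^{-1}$ by $\epsilon^{-1/2}$ in the convex bound, and $\kappa$ by $\sqrt\kappa$ in the strongly convex bound, up to the factor $\chi$.

The results are theoretical. The absolute constants are large, no numerical experiments are reported, and noisy comparisons are not covered. Whether a deterministic method can avoid the factor $\chi$ remains open.
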